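# Deadlines or Second-Order Arithmetic: A Dichotomy for Signal Temporal Dynamic Logic over Timed Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal temporal dynamic logic (STdL), due to Ahmad and Jeannin, lets the endpoints of a time interval be terms over the program state. We determine how far this feature can be taken for quantifier-free, time-bounded formulas over timed programs, whose variables are the clocks of a timed automaton. Every finite supply of endpoint terms and semialgebraic predicates falls into one of two cases. If the terms are deadlines (roughly, piecewise of the form $c$ or $c-x$) and the predicates are finite unions of zones on bounded boxes, then model checking is decidable. Otherwise the fragment, with auxiliary clocks, expresses every property of differential dynamic logic on each bounded box of states. Model checking is then equivalent to true second-order arithmetic. The interval $[0,x]$ already puts the logic in the second case. Hence the oracle in the relative completeness conjecture for STdL cannot be replaced by a computationally weaker one, even on this fragment.

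## 1 Introduction

Requirements on cyber-physical systems often say how soon something must happen. Signal temporal logic [12] states such requirements for a single execution. Differential dynamic logic (dL) [17] reasons about all executions of a hybrid program. Ahmad and Jeannin [1] combine the two in STdL. They give a calculus, argue that on loop-free programs it is complete relative to the first-order logic of differential equations (FOD), and conjecture the same for all programs.

STdL has an unusual feature. In $\square_{[a,b]}\phi$, the endpoints $a$ and $b$ are terms evaluated in the current state. The feature is introduced for bookkeeping: after a program has run for time $q$, the bound $b$ must become $b-q$. The grammar, however, admits arbitrary polynomials, minima and maxima.

FOD is as hard as second-order arithmetic. One would hope to do without such an oracle when the dynamics are trivial, time is bounded and there are no quantifiers. In this paper we show that the answer depends only on the shape of the endpoint terms and atomic predicates, and that there is no intermediate case.

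Our results concern quantifier-free, time-bounded STdL over timed programs:

- With deadline terms and zonal predicates, model checking is decidable (Theorem 1).
- With any other endpoint term or semialgebraic predicate, the logic expresses all of dL on bounded boxes of states. Model checking is then equivalent to true second-order arithmetic (Theorem 4). Hardness extends to non-zonal predicates from any o-minimal expansion of the real field (Theorem 3).
- The jump is caused by loops under the pattern $\langle\alpha\rangle\square$, or dually $[\alpha]\Diamond$. Without them, model checking is decidable for all endpoint terms and semialgebraic predicates (Theorem 2). The lower bound needs only copies of one test-free loop that resets three clocks.

The patterns in the last item are those treated by the induction and convergence rules of [1]. We use only the semantics of [1], and we do not decide the conjecture for its particular rules.

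Section 2 gives a running example, and Section 3 defines the logic. Section 4 proves the dichotomy. Sections 5 and 6 discuss future and related work, and Section 7 concludes.

## 2 Motivation and Running Example

Consider a traction controller like the one in [1], with a clock $x$ measuring how long the car has been skidding. The requirement
$$[\mathsf{assist}]\,\Diamond_{[0,\theta(x)]}\,\mathsf{recovered}$$
asks for recovery within a further $\theta(x)$ seconds.

The choice $\theta=5-x$ sets a deadline five seconds after the skid began. The choices $\theta=x$ and $\theta=x^2$ allow more time after a longer skid. All three look harmless. We will see that the logic with the first bound is decidable. With either of the others, a formula about clocks alone can define any bounded part of the reachable set of any hybrid program.

## 3 Signal Temporal Dynamic Logic over Timed Programs

### 3.1 Timed Programs

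A *state* assigns a nonnegative real to each clock. A *difference constraint* has the form $x\sim c$ or $x-y\sim c$, where ${\sim}\in\{<,\le,=,\ge,>\}$. A *guard* $\chi$ is a Boolean combination of difference constraints with rational constants. *Timed programs* are the hybrid programs
$$\alpha,\beta ::= x:=0 \mid\ ?\chi \mid \mathsf{wait}\,\&\,\chi \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^* .$$
Here $\mathsf{wait}$ is the differential equation that gives every clock derivative 1. We omit $\&\,\chi$ when $\chi$ is true.

Traces are as in [1]. A trace has finitely many steps and may visit several states at one instant. It terminates, fails at a test or domain constraint, or ends in an infinite wait. As in [11], formulas are not evaluated at the failure marker. The programs in Theorems 3 and 4 never fail.

### 3.2 Formulas

An *endpoint term* is built from rational polynomials using $\min$, $\max$, $+$ and $-$. A *signature* $\Sigma$ is a finite set of endpoint terms and of predicates $P\subseteq\mathbb R_{\ge0}^n$ defined in real arithmetic with rational coefficients. The fragment $L(\Sigma)$ of STdL is
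$$\phi,\psi ::= \chi \mid P(\bar x) \mid \neg\phi \mid \phi\wedge\psi \mid \langle\alpha\rangle\Diamond_{[a,b]}\phi \mid \langle\alpha\rangle\square_{[a,b]}\phi .$$
Here $\alpha$ is a timed program and $P\in\Sigma$. Each endpoint is a rational number or $\theta(\bar x)$ with $\theta\in\Sigma$. The tuples $\bar x$ consist of distinct clocks. Box modalities are defined by duality. For an arbitrary set $P$, we write $L(P)$ for the logic with that single predicate and constant endpoints.

**Definition 1 (Satisfaction [1]).** A state $\nu$ satisfies $\langle\alpha\rangle\square_{[a,b]}\phi$ if some trace of $\alpha$ from $\nu$ has duration at least $b(\nu)$ and satisfies $\phi$ in every state visited at a time in $[a(\nu),b(\nu)]$. For $\Diamond$, replace "every state" by "some state".

*Model checking* asks whether a given formula holds in the state where all clocks are 0.

### 3.3 Zones and Deadline Terms

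A *zone* is a finite intersection of difference constraints with real constants.

**Definition 2 (Tame signatures).**

- A set $S\subseteq\mathbb R_{\ge0}^n$ is *zonal* if $S\cap[0,K]^n$ is a finite union of zones for every $K\in\mathbb N$.
- A term $\theta$ is a *deadline term* if two conditions hold. First, the set $\{\bar x\in\mathbb R^n_{\ge 0}:\theta(\bar x)\ge0\}$ is zonal. Second, at each point of this set, $\theta$ equals one of finitely many fixed functions $c$ or $c-x_i$ with $c\in\mathbb Q$.
- A signature is *tame* if its predicates are zonal and its terms are deadline terms.

For rational $a$ and $b$, the shifted bounds $b-q$ and $\max(0,a-q)$ are deadline terms. A polynomial that is positive at some state is a deadline term exactly when it is $c$ or $c-x_i$. Thus $x$, $x^2$, $5-2x$ and $5-x-y$ are not deadline terms.

**Lemma 1 (Splitting).** Let $f$ be continuous on a finite union $Z$ of zones. Suppose that at each point $f$ equals one of the affine functions $e_1,\dots,e_m$, and that each comparison $e_i\sim e_j$ is trivial or a difference constraint. Then $Z$ is a finite union of zones on each of which $f$ is a single $e_i$.

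*Proof.* Subdivide the zones by the signs of all $e_i-e_j$. On each resulting zone, the relatively closed sets $\{f=e_i\}$ are pairwise equal or disjoint. The zone is convex, so one of these sets covers it. ∎

### 3.4 Second-Order Arithmetic

Let $\mathcal N=(\mathbb R,<,+,\cdot,\mathbb N)$. Its first-order theory is a standard presentation of *true second-order arithmetic*. In $\mathcal N$, single reals can code finite sequences of reals and continuous functions on intervals. Writing out the semantics therefore translates dL and STdL formulas effectively into equivalent $\mathcal N$-formulas. Conversely, FOD defines $\mathbb N$ [17]. So validity in FOD is many-one equivalent to true second-order arithmetic.

## 4 The Dichotomy

We first treat the decidable cases. For the lower bound, we extract a curve from any non-tame signature and use it to define midpoints. A loop then turns midpoints into divisibility, and divisibility yields arithmetic.

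### 4.1 The Decidable Cases

We use timed automata whose guards and location invariants are Boolean combinations of difference constraints with real algebraic constants. Each location either permits or forbids delay. We describe a configuration by its location, the current time $t$, and the *stamps* $s_i=t-x_i$. Difference constraints on clocks become difference constraints on $t$ and the stamps.

**Lemma 2 (Bounded reachability).** Fix two locations and $T\in\mathbb N$. Consider the tuples $(t,\bar s,t',\bar s')$ joined by a run of duration at most $T$ between these locations. They form a computable Boolean combination of difference constraints with algebraic constants.

*Proof.* Let $C$ consist of 0, the automaton's constants and their negatives. Choose a rational $\delta>0$ below every positive element of $C$. We first consider runs of duration at most $\delta$.

Call $t$, $t+\delta$ and the numbers $s_i+c$, for $c\in C$, the *marks*. The *type* of a configuration $(t',\bar s')$ on the run records its location, the clocks reset so far, and the order type of the marks together with $t'$ and $\bar s'$.

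The type determines every guard and invariant. Indeed, a constraint compares the difference of two of the numbers $t',s'_1,\dots,s'_n$ with some $c\in C$. If one of the two is an unchanged stamp, the constraint compares the other with a mark. Otherwise both lie in $[t,t+\delta]$. Their order then decides the constraint if $c=0$, and the sign of $c$ decides it if $c\ne0$.

Suppose two tuples $(t,\bar s,t',\bar s')$ have the same order type, marks included. There is an increasing bijection between their intervals $[t,t+\delta]$ that matches all the listed points in those intervals. Applied to the times of a run, it preserves types and so gives another run. Hence the relation is a union of order types.

A type also determines its successor under each edge, and the sequence of types traversed during a delay. A search of the finite graph of realizable types therefore computes the union.

Longer runs are concatenations of $\lceil T/\delta\rceil+1$ short runs. Compose the short relations and impose $t'-t\le T$. Then remove the intermediate configurations by Fourier–Motzkin elimination, which preserves difference constraints. ∎

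The usual construction for regular expressions turns a timed program $\alpha$ into an automaton $A_\alpha$. Time passes only in the locations of wait statements. A location $\mathsf{stop}$ is entered on termination or failure. Up to repeated states, the runs from the initial location to $\mathsf{stop}$ are the finite traces of $\alpha$. Every run can be completed to $\mathsf{stop}$ in zero time.

Fix a box $[0,K]^n$ of initial states and a positive integer $T$ exceeding $b$ on it. Cutting a trace at time $T$ and completing it does not affect the window $[a,b]$. In Definition 1 we may therefore restrict attention to runs that reach $\mathsf{stop}$ at a time in $[b,T]$. Such runs stay in $[0,K+T]^n$.

**Theorem 1.** If $\Sigma$ is tame, then every formula of $L(\Sigma)$ defines a zonal set, and model checking is decidable.

*Proof.* By induction on the formula, we compute for every $K$ a description on $[0,K]^n$ as a finite union of zones with algebraic constants.

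Consider a zonal predicate, or a zonal set $\{\theta\ge0\}$. For some shape of description, the correct constants form a nonempty set definable in real arithmetic. That set contains an algebraic point. Enumerating descriptions and applying Tarski's decision procedure finds one. Guards and Boolean connectives are immediate.

For a modality, Lemma 1 splits the box into zones on which each endpoint is either negative or a single function $c$ or $c-x_i$. If $b<0$, the $\square$ formula is true and the $\Diamond$ formula is false. If $a<0$, replace it by 0.

Add clocks $q$ and $\tilde x_i$ to $A_\alpha$ that are never reset, with initial values $0$ and $x_i$. Comparing the elapsed time with an endpoint $c$ or $c-x_i$ now amounts to comparing $q$ or $\tilde x_i$ with $c$. So "the elapsed time lies in $[a,b]$" is a guard $W$, and "the elapsed time is at least $b$" is a guard $G$.

Take the inductive description of $\phi$ on $[0,K+T]^n$.

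- For $\square$, add the invariant $W\to\phi$ to every location, and ask for a run of duration at most $T$ to $\mathsf{stop}$ that ends in $G$.
- For $\Diamond$, ask for a run of duration at most $T$ to $\mathsf{stop}$ that ends in $G$ and passes through a configuration satisfying $W\wedge\phi$.

In both cases, Lemma 2 and Fourier–Motzkin elimination give the required description. ∎

**Theorem 2.** Let $\Sigma$ be any signature. Consider the formulas of $L(\Sigma)$ in which $\alpha$ is loop-free in every subformula $\langle\alpha\rangle\square_{[a,b]}\phi$. On each box they define effectively semialgebraic sets, so their model checking problem is decidable.

*Proof.* Use the same induction, with formulas of real arithmetic as descriptions. A $\Diamond$ modality is a first-order statement about its endpoints, its subformula and two relations from Lemma 2. For a $\square$ modality, $A_\alpha$ has finitely many paths. For each path, quantify existentially over its finitely many delays and universally over the positions in the window. ∎

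### 4.2 From an Endpoint to a Curve

**Lemma 3 (Endpoints give predicates).** If $\Sigma$ is not tame, some formula of $L(\Sigma)$ defines a semialgebraic set that is not zonal. The formula uses no program other than $\mathsf{wait}$.

*Proof.* If $\Sigma$ has a non-zonal predicate, use it. Otherwise, let $\theta\in\Sigma$ be a term that is not a deadline term. The formula $\langle\mathsf{wait}\rangle\Diamond_{[0,\theta]}\mathit{true}$ defines $\{\theta\ge0\}$. We may therefore assume that this set is zonal.

The function $\theta$ is continuous. On a dense open set it is locally one of finitely many rational polynomials. Suppose all the polynomials occurring where $\theta>0$ had the form $c$ or $c-x_i$. By continuity, these functions and 0 would show that $\theta$ is a deadline term. Hence, on some ball $B$ in the open orthant, $\theta$ is a positive polynomial $p$ of neither form.

Choose an integer $k>\sup_B p$. The formula
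$$\langle\mathsf{wait}\rangle\square_{[0,\theta(\bar x)]}(y\le k)$$
defines the semialgebraic set $\{\theta<0\ \vee\ y+\theta\le k\}$. Its boundary contains the graph of $k-p$ over $B$.

If this set were zonal, the graph would lie in finitely many hyperplanes given by difference equations. Substitute $y=k-p$ in the product of these equations. The result vanishes on $B$, so one factor vanishes identically. Then $k-p$ is a constant or $x_i$ plus a constant, a contradiction. ∎

Until Section 4.5, fix a non-zonal set $P\subseteq\mathbb R_{\ge0}^n$ definable in an o-minimal expansion of the real field. Semialgebraic sets are the main example. Choose $K_0\in\mathbb N$ such that $P_0=P\cap[0,K_0]^n$ is not a finite union of zones.

Let $\mathcal M$ be the structure on $J=(-1,K_0+1)$ whose relations are $P_0$ and the rational difference constraints. It is o-minimal. We use the following standard facts [10, Chapters 3 and 7]:

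- In an o-minimal structure, a set definable without parameters is a finite union of cells definable without parameters. A cell is the graph of a continuous definable function over a cell in one fewer coordinate, or a band between two such functions or ends of the order. Some coordinate projection maps it homeomorphically onto an open cell.
- In an o-minimal expansion of the real field, a definable function on an open set is $C^3$ on a dense open subset with finitely many components.

**Lemma 4 (A skew curve).** On some interval about 0 there is a $C^3$ function $g$, definable in $\mathcal M$ without parameters, whose derivative is never 0 or 1.

*Proof.* In this proof, "definable" means definable in $\mathcal M$ without parameters. Call the functions $c$ and $x_i+c$, for real $c$, *basic*. Suppose that every definable function is basic on each open box where it is $C^3$. We show by induction on the number of coordinates that every definable cell is a finite union of zones. This will contradict the choice of $P_0$.

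Cells in $J$ are points and intervals. Now let $f$ be a continuous definable function on a definable cell $Z$. Through a coordinate projection, regard $f$ as a function on an open cell. It is basic on each of finitely many components of a dense open subset. By continuity, it equals one of finitely many basic functions at every point of $Z$.

By induction and Lemma 1, $Z$ splits into zones on which $f$ is basic. Graphs and bands over $Z$ are therefore finite unions of zones, which completes the induction.

Hence some definable $f$ is $C^3$ and not basic on an open box. Some vector $e$ with entries in $\{0,1\}$ then satisfies $\partial_e f\notin\{0,1\}$ at a point $p$ of the box. Otherwise each partial derivative would be constantly 0 or 1, at most one would be 1, and $f$ would be basic.

By continuity we can take $p$ rational. Put $g(d)=f(p+de)$ on a small rational interval about 0. The line $p+de$ is given by rational difference constraints, so $g$ is definable. ∎

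### 4.3 From a Curve to Arithmetic

A *bounded formula* is a first-order formula over the reals whose quantifiers range over intervals $[-R,R]$ with $R\in\mathbb N$. Its atoms are rational difference constraints and expressions
$$P(u-v_1,\dots,u-v_n).$$
Think of its variables as instants. The last atom evaluates $P$ at time $u$ on clocks reset at times $v_1,\dots,v_n$. It is false if an argument is negative. Addition is not part of this language, but the next lemma recovers it locally.

**Lemma 5 (Midpoints).** There are a rational $\eta\in(0,1]$ and an increasing bijection $h:[0,\eta]\to[0,1]$ such that a bounded formula defines
$$M=\{(a,b,c)\in[0,\eta]^3: h(a)+h(c)=2h(b)\}.$$
If $P$ is semialgebraic, we can take $h(x)=x/\eta$.

*Proof.* With $g$ from Lemma 4, put
$$\omega=\frac{g'}{g'-1},\qquad \lambda=\log|\omega|.$$
After a rational shift of the argument and a restriction, we may assume that $g$ has domain $(-2r,2r)$, with $r\le1/2$ rational. We may also assume that $\lambda''$ is either nowhere zero or identically zero. For $s,t\in U=(-r,r)$, let
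$$F(s,t)=t-g(t-s).$$

The graph of $F$ is defined by a bounded formula. To see this, take the $\mathcal M$-formula for the graph of $g$. Replace each variable $x$, free or bound, by $t-v_x$, and require $t-v_x\in J$. Difference constraints remain difference constraints, occurrences of $P_0$ take the permitted form, and quantifiers remain bounded. The resulting formula expresses $t-u=g(t-s)$, which is $u=F(s,t)$.

Both partial derivatives $F_s=g'(t-s)$ and $F_t=1-g'(t-s)$ are nonzero. For $a,b\in U$, define a partial function from $U$ to $U$ by
$$T_{a,b}(s)=t\iff F(s,t)=F(a,b).$$
This family is defined by a bounded formula. By the implicit function theorem, $T_{a,b}$ is defined and differentiable near $a$, with
$$T_{a,b}(a)=b,\qquad T_{a,b}'(a)=\omega(b-a).$$

*Case 1: $\lambda''$ is nowhere zero.* Fix $a,c\in U$. For $b\in U$, put $G_b=T_{b,c}\circ T_{a,b}$. Every $G_b$ sends $a$ to $c$. Since $\omega$ has constant sign,
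$$G_b'(a)=\exp\big(\lambda(b-a)+\lambda(c-b)\big).$$
If $\lambda$ is strictly convex, this derivative has its unique minimum at $b=(a+c)/2$. Consider the condition:

> For every $b'\in U\setminus\{b\}$, we have $G_b(s)<G_{b'}(s)$ for all $s>a$ sufficiently close to $a$.

The midpoint satisfies it. Every other $b$ violates it, with the midpoint as $b'$. The condition is expressed by a bounded formula. If $\lambda$ is strictly concave, reverse the inequality between $G_b(s)$ and $G_{b'}(s)$. Take $\eta=r/2$ and $h(x)=x/\eta$.

*Case 2: $\lambda''$ is identically zero.* Then $\omega(d)=\omega_0e^{\kappa d}$ with $\omega_0\ne0$. If $P$ is semialgebraic, so is $\omega$, which forces $\kappa=0$.

Put $H(x)=\int_0^xe^{-\kappa u}\,du$. The coordinates $(\sigma,\tau)=(H(s),H(t))$ range over a square. In these coordinates $F_\sigma+\omega_0F_\tau=0$ and $F_\tau\ne0$. So $F$ is a strictly monotone function of $\tau-\omega_0\sigma$, and
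$$T_{a,b}(s)=t\iff H(t)-H(b)=\omega_0\big(H(s)-H(a)\big).$$
Choose a positive rational $\eta<r$ with $\pm\omega_0H(\eta)\in H(U)$. For $a,b,c\in[0,\eta]$, both $T_{a,0}(b)$ and $T_{b,0}(c)$ are then defined. They are equal exactly when $H(b)-H(a)=H(c)-H(b)$. Take $h=H/H(\eta)$. ∎

Write $x\mid y$ when $x>0$ and $y\in\{0,x,2x,\dots\}$. Let $\mathcal D$ be the structure on $[0,1]$ with order, the constants 0 and 1, the midpoint operation, and the relation $\mid$.

**Lemma 6 (Arithmetic from divisibility).** From any $\mathcal N$-formula one can compute a $\mathcal D$-formula that is equivalent to it for arguments in $[0,1]$.

*Proof.* Addition is definable, since $x+y=z$ means that the pairs $(x,y)$ and $(0,z)$ have the same midpoint. Two positive numbers are incommensurable exactly when they have no common divisor, so this is definable too.

For incommensurable $\varepsilon,\delta>0$, consider
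$$Q(x,y):\qquad \varepsilon\mid x\ \wedge\ \delta\mid y\ \wedge\ \tfrac{\varepsilon+\delta}2\mid\tfrac{x+y}2 .$$
An integer relation $i\varepsilon+j\delta=k(\varepsilon+\delta)$ forces $i=j=k$. Hence $Q(x,y)$ says that $(x,y)=(k\varepsilon,k\delta)$ for some $k\in\mathbb N$.

Now consider the triples $(x,y,z)$ for which some incommensurable $\varepsilon,\delta>0$ satisfy $Q(1,y)\wedge Q(x,z)$. They are exactly the triples $(x,y,xy)$ with $x$ rational and $y$ irrational. Their closure is definable, and it is the graph of multiplication on $[0,1]$.

Every polynomial inequality with integer coefficients is now definable on $[0,1]^m$: move negative terms to the other side and divide by a large power of 2. By quantifier elimination, every subset of $[0,1]^m$ defined in real arithmetic is effectively definable.

Transport $\mathcal N$ along the bijection
$$\iota:\mathbb R\to(0,1),\qquad \iota(x)=\frac12+\frac{x}{2(1+|x|)}.$$
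The images of order, addition and multiplication are defined in real arithmetic, as is the graph of $\iota$ on $[0,1]$. Finally, $u\in\iota(\mathbb N)$ exactly when $(1-u)\mid\frac12$. ∎

#### 4.3.1 Running Example: Recovery Bounds

For $\theta=x$, the formula $\langle\mathsf{wait}\rangle\square_{[0,\theta]}(y\le1)$ defines $x+y\le1$. Its boundary near $x=1/2$ gives $g(d)=1/2-d$ and $\omega=1/2$. This is Case 2 of Lemma 5.

For $\theta=x^2$, we get $g(d)=1-(1/2+d)^2$ and $\omega(d)=(1+2d)/(2+2d)$. Here $\lambda''(0)=-3$, so Case 1 applies. In both examples, the bound defines exact midpoints of nearby instants.

### 4.4 Storing Instants in Clocks

We now translate bounded formulas and divisibility into $L(P)$. Define
$$\mathsf E_y^{T}\phi\ :=\ \langle\mathsf{wait};\,y:=0;\,\mathsf{wait}\rangle\Diamond_{[0,T]}(y=0\wedge\phi).$$
This formula holds exactly when $\phi$ holds after some delay in $[0,T]$ followed by a reset of $y$. The last wait meets the duration requirement of Definition 1.

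**Definition 3 (Frames).** A *frame* for variables $v_1,\dots,v_k$ consists of distinct clocks $z,x_1,\dots,x_k$, integer offsets $n_1,\dots,n_k$, and an integer bound $N\ge1$. A state *stores* the values
$$v_i=z-x_i-n_i.$$
It *fits* the frame if $z\le N$ and all stored values lie in $[-N,N]$. A relation $S$ is *expressible* if, for every frame, one can compute a formula $S^\sharp$ of $L(P)$ that holds in a fitting state exactly when the stored values satisfy $S$.

Stored values are unchanged by waiting and by resetting clocks outside the frame. Write $\mathsf{now}(v_i)$ for the guard $x_i=2N-n_i$, which says that $z=2N+v_i$. From a fitting state, this instant is reached after a delay in $[0,3N]$. Below, $\mathsf E_y$ abbreviates $\mathsf E_y^{3N}$.

**Lemma 7 (First-order operations).** The atoms of bounded formulas are expressible. Expressible relations are effectively closed under Boolean operations and bounded quantification.

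*Proof.* Difference constraints on stored values are guards. Boolean operations are immediate.

For $\exists v\in[-R,R]\ S$, enlarge $N$ so that $N\ge R$. Store $v$ in a fresh clock $y$ with offset $2N$, and use
$$\mathsf E_y\big(2N-R\le z\le2N+R\ \wedge\ S^\sharp\big).$$
Here $S^\sharp$ is computed for the extended frame with bound $3N$.

For $P(u-v_1,\dots,u-v_n)$, take fresh clocks $y_0,\dots,y_n$. For each permutation $\pi$ of $\{1,\dots,n\}$, form
$$\mathsf E_{y_{\pi(1)}}\Big(\mathsf{now}(v_{\pi(1)})\wedge\cdots\wedge\mathsf E_{y_{\pi(n)}}\big(\mathsf{now}(v_{\pi(n)})\wedge\mathsf E_{y_0}(\mathsf{now}(u)\wedge P(y_1,\dots,y_n))\big)\cdots\Big).$$
The resets are possible exactly when $v_{\pi(1)}\le\dots\le v_{\pi(n)}\le u$. In that case $y_i=u-v_i$ when $P$ is evaluated. Take the disjunction over all $\pi$. ∎

The only loop we need is
$$\rho=(\mathsf{wait}\ \cup\ y_1:=0\ \cup\ y_2:=0\ \cup\ y_3:=0)^*.$$

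**Lemma 8 (Divisibility).** The relation $D=\{(b,c)\in[0,\eta]^2:h(b)\mid h(c)\}$ is expressible.

*Proof.* Guards handle every case except $0<b<c\le\eta$. For that case, take fresh clocks $y_1,y_2,y_3$ with offset $2N$, storing $s_1,s_2,s_3$. Let $\mathit{Inv}$ be the conjunction of two conditions:

1. The values $s_1,s_2,s_3$ are distinct and satisfy $M$ in some order.
2. If $z>2N+c$, then some $s_i$ equals $c$.

The first is expressible by Lemmas 5 and 7, using the frame bound $2N+3$. The second is a guard. We claim that the following formula expresses $D(b,c)$:
$$\mathsf E_{y_1}\Big(z=2N\wedge\mathsf E_{y_2}\big(\mathsf{now}(b)\wedge\mathsf E_{y_3}(z\le2N+1\wedge\langle\rho\rangle\square_{[0,2]}\mathit{Inv})\big)\Big).$$
Throughout the last window, $z\le2N+3$ and $0\le s_i\le3$. So $\mathit{Inv}$ has its intended meaning there.

($\rightarrow$) Suppose the formula holds. When $\rho$ starts, $s_1=0$, $s_2=b$ and $s_3\ge b$. Condition 1 forces $h(s_3)=2h(b)$.

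Each later reset in the window replaces one stored value by $s=z-2N$. This is at least as large as the two retained values $s'<s''$. Condition 1 then forces
$$h(s)=2h(s'')-h(s').$$
By induction, every $h(s_i)$ remains a multiple of $h(b)$. The trace lasts at least 2 time units, so $z>2N+c$ at some point of the window. Condition 2 gives $h(b)\mid h(c)$.

($\leftarrow$) Suppose $h(c)=kh(b)$ with $k\ge2$. Put $t_j=h^{-1}(jh(b))$ for $0\le j\le k$. Reset $y_1,y_2,y_3$ cyclically at the instants $z=2N+t_j$, and then wait 2 time units. The first three resets witness the $\mathsf E$ operators. The rest of the execution is a trace of $\rho$ satisfying $\mathit{Inv}$ throughout. ∎

### 4.5 Expressive Completeness and the Lower Bound

**Theorem 3.** Let $P$ be non-zonal and definable in an o-minimal expansion of the real field.

1. True second-order arithmetic many-one reduces to model checking for $L(P)$.
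2. Suppose $P$ is semialgebraic. From an $\mathcal N$-formula $\psi(x_1,\dots,x_m)$ and an integer $K\ge1$, one can compute a formula of $L(P)$ that agrees with $\psi$ in every state with $x_1,\dots,x_m\le K$. It uses auxiliary clocks, whose initial values are irrelevant.

*Proof.* The map $h$ is an isomorphism from $([0,\eta],<,0,\eta,M,D)$ to $\mathcal D$, with midpoint read as a relation. By Lemmas 5, 7 and 8, every relation definable in the first structure is effectively expressible. Lemma 6 then shows that, for every $\mathcal N$-formula $\gamma$, the relation
$$\gamma(h(a_1),\dots,h(a_m))\quad\text{on }[0,\eta]^m$$
is effectively expressible. For $m=0$ this proves part 1, because the zero state fits the frame with no stored variables.

For part 2, we have $h(a)=a/\eta$. Resetting a fresh clock $z$ without delay stores $v_i=-x_i$ in the frame with offsets 0 and bound $K$. On $[-K,0]^m$, the relation $\psi(-v_1,\dots,-v_m)$ is the disjunction, over $\bar j\in\{1,\dots,\lceil K/\eta\rceil\}^m$, of
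$$\exists\bar a\in[0,\eta]^m\ \Big(\bigwedge_i a_i-v_i=j_i\eta\ \wedge\ \psi\big(\eta(j_1-h(a_1)),\dots,\eta(j_m-h(a_m))\big)\Big).$$
This relation $S$ is expressible by the first paragraph and Lemma 7. The required formula is $\mathsf E_z^0S^\sharp$. ∎

**Theorem 4 (Dichotomy).** For every signature $\Sigma$, exactly one of the following holds.

- $\Sigma$ is tame. Then $L(\Sigma)$ defines only zonal sets, and model checking is decidable.
- $\Sigma$ is not tame. Then, on each box $[0,K]^m$, every dL formula is effectively equivalent to a formula of $L(\Sigma)$ with auxiliary clocks. Model checking is many-one equivalent to true second-order arithmetic.

The second case needs only intervals of the form $[0,b]$ and three programs, up to renaming of clocks: $\mathsf{wait}$, $(\mathsf{wait};y:=0;\mathsf{wait})$ and $\rho$.

*Proof.* The first case is Theorem 1. In the second case, substitute the formula of Lemma 3 for $P$ in Theorem 3. Section 3.4 supplies the translation from dL into $\mathcal N$, and also the reduction of model checking to true second-order arithmetic. ∎

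**Corollary 1 (The oracle cannot be weakened).** Let $\Sigma$ be non-tame. Suppose that an effective calculus with finite proofs and an oracle $O$ is sound and complete for $L(\Sigma)$. Then validity in FOD is Turing reducible to $O$.

*Proof.* Let $\mathit{zero}$ say that all clocks of $\phi$ are 0. Exactly one of $\mathit{zero}\to\phi$ and $\mathit{zero}\to\neg\phi$ is valid. Searching for proofs of both decides model checking relative to $O$. Apply Theorem 4 and Section 3.4. ∎

In particular, neither true first-order arithmetic nor any fixed level of the analytical hierarchy suffices as an oracle.

The same jump can be caused by the dynamics. Let $\mathsf{pause}$ be the equation that gives one distinguished clock $w$ derivative 0 and all other clocks derivative 1.

**Corollary 2 (One stopwatch).** Extend $L(\emptyset)$ with statements $\mathsf{pause}\,\&\,\chi$. Model checking is then many-one equivalent to true second-order arithmetic, even if all atomic constraints have the form $x\sim c$.

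*Proof.* For $x,y\in[0,1]$, consider
$$\langle w:=0;\ \mathsf{wait}\,\&\,x\le1;\ ?(x=1);\ \mathsf{pause}\,\&\,y\le2;\ ?(y=2);\ \mathsf{wait}\rangle\,\Diamond_{[0,3]}(x=3\wedge w=2).$$
A trace of duration at least 3 must pass both tests, and such traces exist. When $x$ reaches 3, the value of $w$ is $2-2x+y$ in terms of the initial values. Conjoined with $x\le1\wedge y\le1$, the formula therefore defines a segment of the line $y=2x$. This set is not zonal, so Theorem 3 applies.

In that construction, diagonal constraints matter only in fitting states, where their clocks are at most a computable integer $B$. There we may replace $x-y\sim c$ by
$$\langle\mathsf{wait}\rangle\Diamond_{[0,B]}(y=B\wedge x\sim B+c).$$
The upper bound follows from Section 3.4. ∎

## 5 Future Work

- *Counting clocks.* Our translation uses auxiliary clocks freely. We do not know the least number at which a given non-deadline term reaches second-order arithmetic.
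- *Restricting negation.* The proof simulates quantifier alternation. It does not classify fragments with a fixed number of alternations between program modalities.
- *Complexity of the decidable cases.* We have not tried to optimize the procedures of Theorems 1 and 2.

## 6 Related Work

The logic and its state-dependent endpoints are due to Ahmad and Jeannin [1], building on dL [17] and dTL² [11]. Platzer's definitions of the natural numbers in dL [17] use unbounded counting or an oscillating differential equation, together with built-in real arithmetic. None of these is a primitive of the fragment used for our endpoint lower bound.

Model checking timed automata against TCTL with constant bounds is decidable [2]. Several particular extensions are known to be undecidable. They include additive clock constraints [3, 5], multiplication by two in timed temporal logic [4], and irrational constants over unbounded time [14]. Bounding time often restores decidability [15]. For example, Brihaye et al. [7] decide time-bounded reachability for rectangular hybrid automata with nonnegative rates, and show that diagonal constraints make it undecidable. Our result classifies every endpoint term and every semialgebraic predicate over bounded time. It also identifies the exact degree and, on boxes, the exact expressive power of the hard case. Corollary 2 shows that the positive result of [7] does not extend to nested branching-time formulas.

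Lemma 2 is a bounded-time variant, with algebraic constants, of the definability of timed reachability relations [9, 18]. Quaas, Shirmohammadi and Worrell [18] use that definability to decide the reachability fragment of parametric TCTL, and Theorem 2 follows the same plan. They also observe that real parameters can define sets that are not unions of regions.

Several ideas in the lower bound have predecessors. Checking arithmetic relations on side branches is a technique from weighted timed automata [6]. Obtaining multiplication from divisibility goes back to Robinson [19], and Bruyère and Raskin [8] use divisibility for parametric timed logics. Lemma 5 is inspired by the recovery of algebraic operations from families of curves in o-minimal structures [13, 16]. The Peterzil–Starchenko trichotomy [16] produces a local group near any nontrivial point. Our direct argument uses invariance under time translation to recover ordinary midpoints, without parameters, in the semialgebraic case.

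## 7 Conclusion

For quantifier-free, time-bounded STdL over timed programs, deadline terms are exactly the endpoint terms that preserve decidability. Any other term, together with one simple loop, gives the full expressive power of dL on bounded boxes. A sound and complete calculus for such a fragment needs an oracle as strong as FOD.
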